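\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linktoc=page,colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Capacity of Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attention allows the signals in a neural network to multiply one another. We determine the capacity of the resulting networks, that is, the logarithm of the number of Boolean functions they compute. For networks built from linear units and gating, with arbitrary wiring and weight sharing and a linear skip connection, we show under mild growth conditions that the capacity is asymptotic to the number of input bits times the dimension of the family of polynomials that the network computes. This extends the theorems of Zuev and of Baldi and Vershynin from linear spaces of polynomials to nonlinear families, including deep transformers with linear attention. We then treat a layer of $H$ attention heads in which a query attends to $T$ tokens of $n$ bits. Its capacity is asymptotic to $(T+1)Hn^3$ with softmax attention, and to $(\log_2 6)Hn^3$ with hard attention. Finally, we close the gaps left by Baldi and Vershynin for synaptic gating by threshold units. The capacity of two or more stacked softmax layers remains open.
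\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

{\it ``My experience is what I agree to attend to.''} William James, Principles of Psychology (1890).

\section{Introduction}

How much can a network with attention store in its weights? For one neuron the answer is classical. A linear threshold gate with $n$ binary inputs computes $2^{n^2(1+o(1))}$ functions \cite{zuev}, so each of its weights holds about $n$ bits. The same rate of $n$ bits per weight holds for polynomial threshold gates of small degree \cite{bvpoly}.

Baldi and Vershynin \cite{quarks} began to study the question for attention. They reduced attention mechanisms to a few elementary operations, chiefly output gating and synaptic gating, and showed that transformers are assembled from these operations and the softmax. They found the capacity of output gating between threshold units, and noticed that it is again $n$ times the number of weights. For synaptic gating they left gaps, the largest between $n^2$ and $n^3$. They also left open the capacity of other architectures. In particular their estimates do not cover gating between real-valued signals, which is the kind that occurs in transformers.

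Sharp counts have since been refined for single gates, both linear \cite{xie} and polynomial \cite{anthony}. For layered threshold networks the capacity was found up to a constant factor in \cite{bvcap}. Work on transformers has mostly concerned other measures, such as the VC dimension with hard attention \cite{ysl} or softmax attention \cite{dooley}, and the number of heads needed for a given function \cite{heads}.

The known counts for single gates depend on the activation being linear in the weights. The inputs then define hyperplanes in weight space, and the functions correspond to the regions between them. Gating destroys this linearity. The inputs now define curved hypersurfaces, and a count of dimensions does not guarantee that these have any real intersections. Our approach is to find one point in weight space, of nearly full Jacobian rank, through which exponentially many of the hypersurfaces pass exactly. Near that point they look like hyperplanes, and a general counting lemma applies.

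In Section~\ref{sec:models} we define the networks, and in Section~\ref{sec:review} we review capacity and state the counting tools. Section~\ref{sec:gating} contains the main theorem, which expresses the capacity of a gating network through its dimension. Section~\ref{sec:layers} treats softmax and hard attention layers, and Section~\ref{sec:threshold} treats synaptic gating by threshold units. The two lemmas behind the lower bounds are proved in the Appendix. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\caption{Capacities, up to factors $1+o(1)$. Tokens have $n$ bits. The hypotheses are given in the theorems.}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
Network & Capacity & Theorem\\
\midrule
Gating network of dimension $d$ on $T$ tokens & $Tnd$ & \ref{thm:main}\\
$H$ softmax heads, one query and $T$ tokens & $(T+1)Hn^3$ & \ref{thm:soft}\\
$H$ hard heads, one query and $T$ tokens & $(\log_2 6)Hn^3$ & \ref{thm:hard}\\
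Threshold neuron with $k$ gated synapses & $(k+1)n^2$ & \ref{thm:synaptic}\\
\bottomrule
\end{tabular}
\end{table}

\section{Gating Networks and Attention Layers}\label{sec:models}

Throughout, $\log$ is the binary logarithm and asymptotic statements refer to $n\to\infty$. All other quantities may depend on $n$.

\subsection{Gating Networks}

The input is a sequence $X=(x_1,\ldots,x_T)$ of $T\ge1$ vectors of length $n$, called tokens. Ordinary networks correspond to $T=1$. A \emph{gating network} has three parts.
\begin{enumerate}
\item {\bf Embedding:} The first layer computes $Ux_1,\ldots,Ux_T$, where $U$ is a matrix of free weights.
\item {\bf Body:} Each later unit computes either an affine combination of the outputs of earlier units, or the product of two such outputs. Each coefficient is either fixed at $0$ or $\pm1$, or is a weight. Weights may be shared in any way within the body.
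\item {\bf Readout:} If $O$ is the output of the last unit, the network computes
\begin{equation}
P(\theta,X)=O+\sum_{t=1}^T\ip{w_t}{x_t}+b ,
\end{equation}
where the skip weights $w_t$ and the bias $b$ are free.
\end{enumerate}
Here $\theta\in\R^W$ lists all the weights. The \emph{size} $S$ is the total number of units, connections and biases, so $W\le S$. We give degree $2$ to the units of the first layer. The degree of an affine unit is one more than the largest degree feeding it, and the degree of a product is the sum of the two degrees. The \emph{degree} $\Delta\ge2$ of the network is the largest degree of a unit. It bounds the total degree of $P$ in $(\theta,X)$.

Output gating is a product, and synaptic gating is a product followed by a weight. Thus these networks allow every combination of the operations of \cite{quarks} on linear units. They include polynomial networks and transformers with linear attention and bilinear feedforward blocks. Each such block multiplies the degree by at most a constant, so the condition $\Delta\le n^{1/3}$ used below allows a depth of order $\log n$.

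\subsection{Dimension}

For fixed $\theta$, the derivatives $\partial P/\partial\theta_i$ are polynomials in $X\in(\R^n)^T$. We call their span the \emph{tangent space} at $\theta$. The \emph{dimension} $d$ of the network is the largest dimension of a tangent space. Equivalently, it is the dimension of the variety of polynomials that the network computes, and it counts the weights up to redundancy. It has been studied for polynomial networks \cite{ktb} and for linear attention \cite{hmk}. Note that its definition does not involve Boolean inputs.

\subsection{Attention Layers}

An attention layer \cite{vaswani} with $H$ heads receives a query token $x_0$ and context tokens $x_1,\ldots,x_T$. Head $h$ has a matrix $A_h\in\R^{n\times n}$, the product of its query and key matrices, and a value vector $v_h\in\R^n$. The layer computes
\begin{equation}\label{eq:layer}
F(X)=b+\sum_{h=1}^H\sum_{j=1}^T\pi_{hj}\ip{v_h}{x_j}.
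\end{equation}
In \emph{softmax attention}, $\pi_{hj}$ is proportional to $\exp(x_0^\top A_hx_j)$ and $\sum_j\pi_{hj}=1$. In \emph{hard attention}, $\pi_{hj}=1$ for the first $j$ that maximizes the score $x_0^\top A_hx_j$, and $\pi_{hj}=0$ otherwise. The matrices $A_h$ are unrestricted, and there is no skip connection.

\section{Cardinal Capacity Review}\label{sec:review}

\subsection{Definition of Capacity}

From now on tokens lie in $\{0,1\}^n$. A network defines the Boolean function that equals $1$ where its real output is positive. Its \emph{capacity} $C$ is the logarithm of the number of functions obtained as the weights range over all real values \cite{bvcap}. Lowering the bias slightly removes all zero outputs and does not change the function. It is therefore enough to count strict sign patterns.

Let $\TT(n;D)$ be the class of polynomial threshold functions of degree at most $D$. For fixed $D$, it is known \cite{zuev,bvpoly} that
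\begin{equation}\label{eq:ptf}
\log|\TT(n;D)|=\frac{n^{D+1}}{D!}(1+o(1)).
\end{equation}

\subsection{Upper Bounds}

We use a standard consequence of Warren's method \cite{warren}.

\begin{lemma}\label{lem:warren}
Let $f_1,\ldots,f_N$, with $N\ge2$, be polynomials of degree at most $\Delta$ on $\R^W$. Suppose their Jacobian matrix has rank at most $d$ everywhere, where $d\ge2$. Then the logarithm of the number of their strict sign patterns is at most
\[
d\log N+W\log(2\Delta)+1 .
\]
\end{lemma}

\begin{proof}
Choose one point for each pattern. By Sard's theorem we can subtract small constants from the $f_i$, without changing the signs at these points, so that $0$ is a regular value of $(f_i)_{i\in I}$ for every $I$. In this situation the number of components of $\{\prod_i f_i\ne0\}$ is at most the sum over $I$ of the number of components of $\bigcap_{i\in I}\{f_i=0\}$, and each term is at most $2(2\Delta)^W$ \cite[Chapters 7 and 8]{ab}. Regularity forces the intersection to be empty when $|I|>d$. At most $N^d$ terms remain.
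\end{proof}

\subsection{Lower Bounds}

The lower bounds of Sections~\ref{sec:gating} and~\ref{sec:layers} come from one lemma on hyperplanes. Its hypotheses ask very little of the normal vectors. The work is done by a few spare input bits $\xi$, which shift the hyperplanes by irrational amounts.

\begin{lemma}[Counting]\label{lem:count}
Let $\nu\ge2^{21}$ and $q\ge20\nu/\log\nu$ be integers. Let $\YY\subset\Q^d\times\Q$ be a finite nonempty set of pairs $(\phi,g)$, and let $\Phi$ be the set of vectors $\phi$ that occur. Suppose that:
\begin{enumerate}
\item[(a)] $|\Phi|\le2^{4\nu}$;
\item[(b)] some set of coordinates takes only the values $0,\pm1$ on $\Phi$, and distinguishes the vectors of $\Phi$;
\item[(c)] for every nonzero $\eta\in\R^d$, at least $p|\YY|$ pairs have $\ip{\eta}{\phi}\ne0$, where $p>0$.
\end{enumerate}
Let $1,\alpha_1,\ldots,\alpha_q$ be linearly independent over $\Q$. Then the logarithm of the number of strict sign patterns of the affine functions
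\begin{equation}\label{eq:affine}
\eta\longmapsto\ip{\eta}{\phi}+g+\ip{\alpha}{\xi},\qquad(\phi,g)\in\YY,\quad\xi\in\{0,1\}^q,
\end{equation}
is at least $d\big(\log(p|\YY|)-\sqrt\nu\,\log(3d)\big)$.
\end{lemma}

The proof is in the Appendix. To check (c), we use the standard fact that a polynomial of degree at most $D$ that is not identically zero on a Boolean cube is nonzero on at least a fraction $2^{-D}$ of it.

\section{Capacity of Gating Networks}\label{sec:gating}

\subsection{Capacity and Dimension}

\begin{theorem}\label{thm:main}
Consider a gating network on $T$ tokens of $n$ bits, with $W$ weights, size $S\le n^{o(\log n)}$, degree $\Delta\le n^{1/3}$ and dimension $d$. Its capacity satisfies
\begin{equation}
Tnd\,(1-o(1))\le C\le Tnd+W\log(2\Delta)+1 .
\end{equation}
In particular, if $W\log(2\Delta)=o(Tnd)$, then
\begin{equation}
C=Tnd\,(1+o(1)).
\end{equation}
\end{theorem}

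The last condition excludes only very redundant networks. It holds whenever $W/d=o(Tn/\log n)$.

For the lower bound we will set aside a few coordinates of every token. We need to know that little dimension is lost when we do this and also pass from real to Boolean inputs. The next lemma, proved in the Appendix, provides this.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $\LL$ be a $d$-dimensional space of polynomials of degree at most $\Delta\le n^{1/3}$ on $(\R^n)^T$, where $d\le n^{o(\log n)}$. Let $n_1\le n$ satisfy $n-n_1=O(n/\log n)$. Then there is a linear map $M:\R^{n_1}\to\R^n$ such that the functions
\[
(x_1,\ldots,x_T)\longmapsto f(Mx_1,\ldots,Mx_T),\qquad f\in\LL,
\]
restricted to $(\{0,1\}^{n_1})^T$, form a space of dimension $(1-o(1))d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:warren}, applied to the $2^{Tn}$ polynomials $P(\cdot,X)$. For the lower bound, set
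\[
R=(S^2\Delta)^\Delta,\qquad r=\lceil\log(2R+1)\rceil,\qquad q_0=\lceil20n/\log n\rceil,\qquad n_1=n-r-q_0 .
\]
Since $r=O(n^{1/3}\log^2n)$, we have $n-n_1=O(n/\log n)$. Set to zero all but the first $n_1$ columns of $U$, and all but the first $n_1$ entries of each $w_t$. This leaves a \emph{reduced network} $P_1(\theta,X')$ on tokens of length $n_1$.

\smallskip
\emph{Step 1: The reduced network keeps almost all of the dimension.} Let $d_1$ be the largest rank of the Jacobian of $\theta\mapsto(P_1(\theta,X'))_{X'}$, where $X'$ runs over Boolean inputs. Apply Lemma~\ref{lem:restrict} to a $d$-dimensional tangent space of the full network. The function $P(\theta,Mx_1,\ldots,Mx_T)$ is computed by the reduced network with $U$ replaced by $UM$ and $w_t$ by $M^\top w_t$. By the chain rule, the functions given by the lemma lie in a tangent space of the reduced network. Hence $d_1\ge(1-o(1))d$.

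\smallskip
\emph{Step 2: An integer base point.} Some $d_1\times d_1$ minor of this Jacobian is a nonzero polynomial in the weights, of degree at most $S\Delta$. It is therefore nonzero at a point $\theta^*$ with coordinates in $\{0,\ldots,S\Delta\}$. The Jacobian does not depend on the skip weights or on $b$, so we take these to be zero in $\theta^*$. By induction along the network, a unit of degree $\delta$ then outputs an integer of absolute value at most $(S^2\Delta)^\delta$ on Boolean inputs. Thus $P_1(\theta^*,X')$ is an integer in $[-R,R]$.

Choose $d_1$ weights whose partial derivatives at $\theta^*$ are linearly independent on Boolean inputs. We may include $b$ and all skip weights of the reduced network, because their derivatives are the constant $1$ and the coordinates of $X'$. Let $\phi(X')\in\mathbb Z^{d_1}$ be the vector of the chosen derivatives.

\smallskip
\emph{Step 3: Making the output vanish.} Return to the full network, keeping the extra columns of $U$ at zero. Let $z_0,\ldots,z_{r-1}$ be the $r$ coordinates of the first token that follow its first $n_1$. Give $z_i$ the skip weight $2^i$, and subtract $R$ from the bias. For each $X'$ there is a setting $z(X')$ of these bits such that
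\[
P_1(\theta^*,X')+\sum_i2^iz_i-R=0 .
\]
Let $\xi\in\{0,1\}^q$, with $q=Tq_0$, consist of the last $q_0$ coordinates of all the tokens. We consider only the inputs $(X',z(X'),\xi)$, with every remaining bit equal to zero.

\smallskip
\emph{Step 4: Linearization.} Take $\alpha$ as in Lemma~\ref{lem:count}. Given $\eta\in\R^{d_1}$, add $\e\eta$ to the chosen weights and give $\xi$ the skip weights $\e\alpha$. On the inputs of Step 3 the output is
\[
\e\big(\ip{\eta}{\phi(X')}+\ip{\alpha}{\xi}\big)+O(\e^2)\qquad\text{as }\e\downarrow0 .
\]
There are finitely many inputs. So the network realizes every strict sign pattern of \eqref{eq:affine} for the set $\YY$ of pairs $(\phi(X'),0)$.

Apply Lemma~\ref{lem:count} with $\nu=Tn$. The vector $\phi(X')$ contains $X'$ among its coordinates. This gives (a), (b) and $|\YY|=2^{Tn_1}$. For $\eta\ne0$, the function $\ip{\eta}{\phi(X')}$ is nonzero and has degree at most $\Delta$, so (c) holds with $p=2^{-\Delta}$. Therefore
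\[
C\ge d_1\big(Tn_1-\Delta-\sqrt{Tn}\,\log(3S)\big)=Tnd_1(1-o(1)),
\]
and Step 1 completes the proof.
\end{proof}

\begin{remark}
Linearizing at a point where some outputs vanish is a known way to bound the VC dimension from below \cite{erlich}. That purpose needs only $d$ vanishing outputs. A sharp capacity bound needs $2^{Tn(1-o(1))}$ of them, and Steps 2 and 3 supply these.
\end{remark}

\begin{remark}
The skip connection cannot simply be dropped. A network that first sums its tokens distinguishes only $(T+1)^n$ inputs. Lemma~\ref{lem:warren} then replaces $Tnd$ by $nd\log(T+1)$.
\end{remark}

\subsection{Examples}

If $T=1$ and the network computes all polynomials of degree at most $D$, then $d=\binom{n+D}{D}$ and we recover \eqref{eq:ptf}. In the following examples the family of polynomials is in general not a linear space.

\subsubsection{A Layer of Output-Gated Linear Units}
Let $P=\sum_{i=1}^m\ip{u_i}{x}\ip{v_i}{x}+\ip{w}{x}+b$, with $1\le m\le n/2$. The quadratic parts contain an open subset of the forms of rank $2m$. Hence $d=2m(n-m)+m+n+1$, and
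\[
C=\big(2m(n-m)+n\big)\,n\,(1+o(1)).
\]
This runs from $3n^2$ for one gated unit to $n^3/2$, the capacity of a full quadratic gate. It measures how much of a quadratic activation is obtained from a given number of gates, a trade-off discussed in \cite{quarks}.

\subsubsection{Repeated Gating}
Let $P=\sum_{i=1}^mc_i\ip{u_i}{x}^D+\ip wx+b$, with $D\ge3$ fixed and $mn\le\binom{n+D-1}{D}$. For $n\ge6$, the Alexander--Hirschowitz theorem \cite{ah} says that the sums of $m$ such powers form a variety of dimension $mn$. Hence $C=(m+1)n^2(1+o(1))$.

\subsubsection{Linear Attention}
Let $O=\sum_{h=1}^H\sum_{t=1}^T(x_T^\top A_hx_t)\ip{v_h}{x_t}$, with $H\le n$ and $2\le T\le n^{O(1)}$. For fixed independent $v_h$, choosing $O$ amounts to choosing a linear map from $\R^n$ to the quadratic forms in the ideal generated by the $\ip{v_h}{x}$. These forms span a space of dimension $Hn-\binom H2$. Hence $d=Hn^2-H^2n/2+Tn+O(Hn)$, and
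\[
C=Tn\big(Hn^2-H^2n/2+Tn\big)(1+o(1)).
\]

\section{Capacity of Attention Layers}\label{sec:layers}

The layer \eqref{eq:layer} is not a polynomial in its weights and has no skip connection, so we construct the base point by hand. To read the heads one at a time, we adapt the multiplexing technique of \cite{bvcap,quarks}.

\subsection{Capacity of Attention Layers: Softmax Attention}

\begin{theorem}\label{thm:soft}
Let $2\le T\le2^{o(n)}$ and $1\le H\le2^{o(\sqrt n)}$. A softmax attention layer with $H$ heads has capacity
\begin{equation}
C=(T+1)Hn^3(1+o(1)).
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, take the exponentials of the entries of the $A_h$ as new variables, as was done for sigmoidal units in \cite{bw}. On Boolean tokens, $\exp(x_0^\top A_hx_j)$ is a monomial in these variables. Clearing the positive denominators turns $F(X)$ into a polynomial of degree at most $Hn^2+1$ in $W=H(n^2+n)+1$ variables. Now apply Lemma~\ref{lem:warren} with $d=W$ and $N=2^{(T+1)n}$.

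For the lower bound, let $q=\lceil20n/\log n\rceil$. In every token we reserve $o(n)$ coordinates for the following data:
\begin{itemize}
\item a constant bit $1$, a selector $s\in\{1,\ldots,H\}$ written in binary, and a vector $\xi\in\{0,1\}^q$, all of which are the same in every token;
\item two flags $a_j$ and $a_j'$, with $a_j=1$ only for $j=1$, and $a_j'=1$ only for $j=2$;
\item a tag $\tau_j$ written in binary, equal to $j$ for $j\ge3$ and to $0$ otherwise.
\end{itemize}
The other $n'=n-o(n)$ coordinates of $x_j$ form an arbitrary vector $x_j'$. Let $u_j\in[0,2^{n'})$ be the integer with binary digits $x_j'$. Put
\[
\tilde x_0=(1,x_0'),\qquad\tilde x_j=(a_j,x_j')\ \ (j\ge1),\qquad Z=2+\sum_{j=3}^T2^{-nj}.
\]

Given matrices $\eta=(\eta_1,\ldots,\eta_H)$ of order $n'+1$, choose the weights of head $h$ so that
\begin{align*}
x_0^\top A_hx_j&=\frac{(s-h)(a_j-a_j')}{\e}-(n\ln2)\,\tau_j+\e Z\,\tilde x_0^\top\eta_h\tilde x_j,\\
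\ip{v_h}{x_j}&=a_j-a_j'+\e u_j .
\end{align*}
The first expression is bilinear in $x_0$ and $x_j$, thanks to the constant bit, and the second is linear in $x_j$. Add $-2s+\e\ip\alpha\xi$ to the values of head $1$. This term is the same for all tokens, so it is simply added to $F$. Finally, set $b=H+1$.

Let $\e\downarrow0$, leaving the added term aside. A head with $h<s$ concentrates on token $1$, up to an exponentially small error, and outputs $1+\e u_1+o(\e)$. Likewise a head with $h>s$ outputs $-1+\e u_2+o(\e)$. In head $s$, the unnormalized attention weights tend to $1,1,2^{-3n},\ldots,2^{-Tn}$, and the leading values of tokens $1$ and $2$ cancel. Its output is
\[
\e\,\tilde x_0^\top\eta_s(\tilde x_1-\tilde x_2)+\frac\e Z\Big(u_1+u_2+\sum_{j=3}^T2^{-nj}u_j\Big)+o(\e).
\]
The terms of order one in $F$ add up to $(s-1)-(H-s)-2s+(H+1)=0$. Hence $F/\e$ tends to $\ip\eta\phi+g+\ip\alpha\xi$, where, writing $e_s$ for a basis vector of $\R^H$,
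\begin{align}
\phi&=e_s\otimes(1,x_0')\otimes(1,x_1'-x_2'),\label{eq:phi}\\
g&=(s-1)u_1+(H-s)u_2+\frac1Z\Big(u_1+u_2+\sum_{j=3}^T2^{-nj}u_j\Big).\notag
\end{align}

The pair $(\phi,g)$ determines $s$ and all the $x_j'$. Indeed, $\phi$ determines $s$, $x_0'$ and $u_1-u_2$. Then $g$ determines
\[
\big(Z(H-1)+2\big)u_2+\sum_{j=3}^T2^{-nj}u_j .
\]
The last sum lies in $[0,1)$, so we recover $u_2$. The remaining $u_j$ are the digits of that sum in base $2^n$. Thus the set $\YY$ of these pairs has $H2^{(T+1)n'}$ elements.

Apply Lemma~\ref{lem:count} with $\nu=n$ and $d=H(n'+1)^2$. We have $|\Phi|\le H6^n$, and all entries of $\phi$ are $0$ or $\pm1$, so (a) and (b) hold. If $\eta_s\ne0$, then for this $s$ the function $\ip\eta\phi$ is a nonzero multilinear polynomial of degree at most $2$ in the free bits. So (c) holds with $p=1/(4H)$. We obtain
\[
C\ge d\big((T+1)n'-2-\sqrt n\,\log(3d)\big)=(T+1)Hn^3(1-o(1)).\qedhere
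\]
\end{proof}

\subsection{Capacity of Attention Layers: Hard Attention}

A hard head only compares tokens two at a time. The comparison depends on the query and on the difference of the two tokens, and there are $2^n\cdot3^n$ such pairs. This accounts for the constant in the next theorem.

\begin{theorem}\label{thm:hard}
Let $T\ge2$ and $1\le H=o(n)$. A hard attention layer with $H$ heads has capacity
\begin{equation}
C=(\log6)\,Hn^3(1+o(1)).
\end{equation}
\end{theorem}

\begin{proof}
The choices made by head $h$ are determined by the signs, possibly zero, of the $6^n$ numbers $x^\top A_hz$ with $x\in\{0,1\}^n$ and $z\in\{0,\pm1\}^n$. Fix one matrix for each such pattern. For small $\delta>0$, these matrices give distinct strict sign patterns to the functions $x^\top Az\pm\delta$. By Lemma~\ref{lem:warren}, each head therefore contributes at most $n^3\log6+O(n^2)$ bits. Once the choices are fixed, the outputs are given by at most $2^{Hn}$ distinct linear forms in $(v_1,\ldots,v_H,b)$. These contribute $O(H^2n^2)=o(Hn^3)$ bits. This proves the upper bound.

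For the lower bound, use the tokens $x_0,x_1,x_2$ of the previous proof, without tags, and let $x_3,\ldots,x_T$ be copies of $x_2$. Take
\[
x_0^\top A_hx_j=\Lambda(s-h)(a_j-a_j')+\tilde x_0^\top\eta_h\tilde x_j+\ip\alpha\xi\,a_j,\qquad\ip{v_h}{x_j}=a_j-a_j'.
\]
As before, add $-2s$ to the values of head $1$ and set $b=H+1$. For large $\Lambda$, heads with $h<s$ select token $1$ and heads with $h>s$ select token $2$. All terms then cancel except the output $\pm1$ of head $s$. So $F$ is the sign of $\ip\eta\phi+\ip\alpha\xi$ whenever this number is nonzero, with $\phi$ as in \eqref{eq:phi}.

There are $H6^{n'}$ pairs $(\phi,0)$, and (a) and (b) hold as before. If $\eta_s\ne0$, then $\tilde x_0^\top\eta_s\ne0$ for at least half of the vectors $x_0'$. For each of these, $\tilde x_0^\top\eta_s(1,z)\ne0$ for at least two thirds of the vectors $z\in\{0,\pm1\}^{n'}$. So (c) holds with $p=1/(3H)$, and Lemma~\ref{lem:count} gives the lower bound.
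\end{proof}

\begin{remark}
Each weight of a softmax head thus holds as many bits as the whole input contains. Each weight of a hard head holds about $2.58n$ bits, however long the context is. In particular, when $HT=o(n)$, a hard layer needs at least $(1-o(1))H(T+1)/\log6$ heads to compute all the functions of a softmax layer with $H$ heads.
\end{remark}

\section{Capacity of Synaptic Gating by Threshold Units}\label{sec:threshold}

We now return to the circuits of \cite{quarks}. Take a polynomial threshold gate of fixed degree $D$ on $\{0,1\}^n$. For $i=1,\ldots,k$, multiply the coefficient of $x_i$ by the output of a separate gate $g_i\in\TT(n;D)$. The gates may use the $0/1$ or the $-/+$ encoding. For $D=1$, the capacity was bounded in \cite{quarks} between $n^2$ and $2n^2$ when $k=1$, and between $n^2$ and $n^3$ when $k=n$. Multiplexing shows that the upper bounds are the true values.

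\begin{theorem}\label{thm:synaptic}
For $1\le k\le n$, the capacity of this circuit is
\begin{equation}
C=(k+1)\frac{n^{D+1}}{D!}(1+o(1)).
\end{equation}
\end{theorem}

\begin{proof}
Once the $g_i$ are fixed, the activation is linear in the coefficients of the gated unit. The upper bound follows from \eqref{eq:ptf} and Lemma~\ref{lem:warren}.

Suppose first that $k\le\sqrt n$. Let $g_0,\ldots,g_k$ be arbitrary gates on $x_{k+2},\ldots,x_n$. Represent $g_0$ by a polynomial $f$ with $|f|<1$ on the cube, and use the activation
\[
2\sum_{i=1}^kg_ix_i-x_{k+1}+f .
\]
If $x_1=\cdots=x_{k+1}=0$, the output is $g_0$. If, among these bits, only $x_i$ and $x_{k+1}$ equal $1$, the output is $g_i$. So the circuit computes at least $|\TT(n-k-1;D)|^{k+1}$ functions.

Now suppose that $k>\sqrt n$, and let $\ell=\lceil\log(n+1)\rceil$. Reserve $\ell$ inputs as a selector, with weight $0$, and $\ell$ inputs as a binary counter, with weights $-2,-4,\ldots,-2^\ell$. Gates attached to reserved inputs are constantly $1$. Give every other input the weight $2$, and let the bias be $-1$.

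For each unreserved $i\le k$, let $g_i$ be $1$ unless the selector equals $i$. When the selector equals $i$, let $g_i$ be an arbitrary gate on the unreserved inputs other than $x_i$. This is arranged by adding to its polynomial a large multiple of the Hamming distance between the selector and $i$. Now set the selector to $i$, set $x_i=1$, and let the counter hold the sum of the other unreserved inputs. The activation is $2g_i-1$, so the output is $g_i$. The circuit therefore computes at least $|\TT(n-2\ell-1;D)|^{k-2\ell}$ functions. In both cases \eqref{eq:ptf} finishes the proof.
\end{proof}

\begin{remark}
A layer of $m$ such units, each with its own gate and one gated synapse, computes an arbitrary $m$-tuple of the functions counted for $k=1$. Its capacity is $2mn^{D+1}(1+o(1))/D!$, which again matches the upper bound in \cite{quarks}.
\end{remark}

\section{Conclusion}

The rule that capacity equals input length times number of weights extends to the whole class of gating networks, once the weights are counted up to redundancy. Within the range of Theorem~\ref{thm:main}, depth, wiring and weight sharing affect the leading term only through the dimension. Dimension formulas from algebraic geometry can therefore be read as counts of Boolean functions. A softmax layer follows the same rule. A hard attention layer does not, because it uses its scores only through pairwise comparisons.

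These results stop short of the full transformer. The upper bound in Theorem~\ref{thm:soft} works because one softmax layer on Boolean tokens is algebraic in the exponentials of its weights. This fails for a second softmax layer, and the same substitution does not exploit a constraint on the rank of $A_h$. The general bounds for networks with exponentials \cite{km} are too weak to give a sharp constant in either case. Both remain open, as does the capacity of gating networks whose degree is comparable to $n$ or larger.

\section{Appendix: Detailed Proofs of Lemmas \ref{lem:count} and \ref{lem:restrict}}

\subsection{The Counting Lemma}

Counting regions through intersections is Zuev's idea \cite{zuev}, and controlling spans by the Littlewood--Offord inequality is Odlyzko's \cite{odlyzko}. Here the randomness needed for that inequality is moved into the spare bits $\xi$, which is why the vectors $\phi$ can be almost arbitrary. We use two classical facts. First, an arrangement of affine hyperplanes in $\R^d$ has at least as many regions as vertices \cite{zaslavsky}. Second, a sum of independent uniform bits with $j$ nonzero real coefficients takes any given value with probability at most $1/\sqrt j$ \cite{erdos}.

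\begin{proof}[Proof of Lemma~\ref{lem:count}]
By (c), there are at least $(p|\YY|)^d$ sequences $(\phi_1,g_1),\ldots,(\phi_d,g_d)$ in $\YY$ such that $\phi_1,\ldots,\phi_d$ is a basis. Fix one, and draw $\xi_1,\ldots,\xi_d$ independently and uniformly from $\{0,1\}^q$. The $d$ corresponding functions \eqref{eq:affine} vanish together at exactly one point $\eta$, which is a vertex of the arrangement.

Suppose that the function of a triple $(\phi,g,\xi)$ vanishes at $\eta$. Write $\phi=\sum_ic_i\phi_i$. The $c_i$ are rational and do not depend on the $\xi_i$. Evaluating at $\eta$ gives
\[
g+\ip\alpha\xi=\sum_ic_i\big(g_i+\ip{\alpha}{\xi_i}\big).
\]
By linear independence over $\Q$,
\begin{equation}\label{eq:forced}
g=\sum_ic_ig_i,\qquad\xi=\sum_ic_i\xi_i .
\end{equation}
In particular, the triple is determined by $\phi$.

Call $\phi\in\Phi$ \emph{spread} if more than $\sqrt\nu$ of its coefficients $c_i$ are nonzero. For a spread $\phi$, the $q$ coordinates of $\sum_ic_i\xi_i$ are independent, and each lies in $\{0,1\}$ with probability at most $2\nu^{-1/4}$. By (a), the probability that \eqref{eq:forced} holds for some spread $\phi$ and some $\xi\in\{0,1\}^q$ is at most
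\[
2^{4\nu}\big(2\nu^{-1/4}\big)^{q}\le2^{-\nu+20\nu/\log\nu}\le\tfrac12 .
\]
Call the sequence of $d$ triples \emph{good} if this event does not occur. There are at least $(p|\YY|)^d2^{qd-1}\ge(p|\YY|)^d$ good sequences.

The vectors that are not spread lie in at most $d^{\sqrt\nu}$ subspaces of dimension at most $\sqrt\nu$. A subspace of dimension $j$ contains at most $3^j$ vectors of $\Phi$. To see this, project onto the coordinates in (b), and note that a point of the projected subspace is determined by at most $j$ fixed coordinates. Hence at most $K=(3d)^{\sqrt\nu}$ triples vanish at the vertex of a good sequence.

Such a vertex thus comes from at most $K^d$ sequences. It follows that there are at least $(p|\YY|/K)^d$ vertices, and at least as many regions. Different regions have different strict sign patterns.
\end{proof}

\subsection{The Restriction Lemma}

The proof moves $\LL$ to a space that is stable under triangular substitutions, as in the theory of generic initial ideals \cite[Section 15.9]{eisenbud}. We use Borel's fixed point theorem: a connected solvable algebraic group acting on a nonempty complex projective variety has a fixed point \cite{borel}.

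\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Let $k=\lceil\sqrt n\,\rceil$ and $n_2=n_1-k\Delta+k$, so that $n-n_2=O(n/\log n)$. The grid
\[
\Gamma=\{0,\ldots,\Delta\}^k\times\{0,1\}^{n_2-k}\times\{0\}^{n-n_2}
\]
is a linear image of $\{0,1\}^{n_1}$, obtained by summing $k$ groups of $\Delta$ bits. Let an invertible matrix $G$ act on polynomials by substituting $Gx_t$ for every token $x_t$. It suffices to find a real $G$ such that restriction to $\Gamma^T$ has rank $(1-o(1))d$ on the image of $\LL$ under $G$.

\smallskip
\emph{Step 1: Degeneration.} Consider the closure of the $GL_n(\CC)$-orbit of $\LL\otimes\CC$ in the Grassmannian of $d$-dimensional spaces of polynomials of degree at most $\Delta$. By Borel's theorem it contains a space $\LL'$ that is stable under a full triangular subgroup. A lower bound on the rank of restriction is a Zariski open condition. If it holds for $\LL'$, it holds on a nonempty Zariski open set of matrices $G$, and this set contains a real matrix. So it suffices to treat $\LL'$.

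Call $(x_{1j},\ldots,x_{Tj})$ the $j$-th \emph{column} of variables. Since $\LL'$ is stable under diagonal matrices, it is the direct sum of spaces $\LL'_a$, indexed by $a\in\mathbb N^n$. Here $\LL'_a$ consists of the elements that are homogeneous of degree $a_j$ in column $j$ for every $j$. Put $\mu(a)=\dim\LL'_a$, so that $\sum_a\mu(a)=d$. We choose the triangular subgroup so that $\LL'$ is stable under the operators
\[
E_{ij}=\sum_{t=1}^Tx_{ti}\frac{\partial}{\partial x_{tj}},\qquad i<j .
\]

Suppose that $i<j$ and $a_i=0<a_j$, and let $f\in\LL'_a$. Substituting column $j$ for column $i$ in $E_{ij}f$ gives $a_jf$, by Euler's identity. Also, $E_{ij}^{a_j}f$ is $a_j!$ times the polynomial obtained from $f$ by renaming column $j$ as column $i$. Both operators are therefore injective on $\LL'_a$, and
\begin{equation}\label{eq:moves}
\mu(a)\le\mu(a+e_i-e_j),\qquad\mu(a)\le\mu(a+a_je_i-a_je_j).
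\end{equation}

\smallskip
\emph{Step 2: Late columns carry little degree.} Let $\rho$ be the maximum of $\sum_{j>k}a_j$ over all $a$ with $\mu(a)>0$, and take an $a$ that attains it. At least $k-\Delta$ of its first $k$ entries vanish. By \eqref{eq:moves}, we can move the $\rho$ units of degree, one each, to any $\rho$ of these columns, and $\mu$ stays positive. Since $\rho\le\Delta\le n^{1/3}$, for large $n$ we get
\[
d\ge\binom{k-\Delta}{\rho}\ge n^{\rho/7}.
\]
Hence $\rho=o(\log n)$.

\smallskip
\emph{Step 3: The last columns rarely occur.} Let $N_j$ be the sum of $\mu(a)$ over all $a$ with $a_j>0$. The second inequality in \eqref{eq:moves} gives $N_i\ge N_j$ for $i<j$. Moreover $\sum_{j>k}N_j\le\rho d$. Therefore
\[
\sum_{j>n_2}N_j\le\frac{n-n_2}{n-k}\,\rho d=o(d).
\]

\smallskip
\emph{Step 4: Late columns rarely have degree two or more.} Let $B$ be the set of $a$ with $\mu(a)>0$ and $a_j\ge2$ for some $j>k$. Fix one such $j$ for each $a\in B$. For at least $k-\Delta$ indices $i\le k$, the vector $a'=a+e_i-e_j$ satisfies $\mu(a)\le\mu(a')$. Both $a'_i$ and $a'_j$ are positive, so a given $a'$ arises from at most $\Delta\rho$ pairs $(i,j)$. Summing gives
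\[
\sum_{a\in B}\mu(a)\le\frac{\Delta\rho}{k-\Delta}\,d=o(d).
\]

\smallskip
Discard the spaces $\LL'_a$ counted in Steps 3 and 4. The sum of the others has dimension $(1-o(1))d$. In each of its polynomials, every variable has degree at most $\Delta$ in the first $k$ columns, at most $1$ in the next $n_2-k$ columns, and $0$ in the rest. These degrees are smaller than the number of values the variable takes on $\Gamma$. A nonzero polynomial of this kind cannot vanish on all of $\Gamma^T$, so restriction is injective on this sum.
\end{proof}

\end{document}
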